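# CONSENSUS WITHOUT COLLABORATION: CODE-LENGTH THRESHOLDS FOR ONE-BIT CONSENSUS ON GAUSSIAN SKETCHES OF NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-bit consensus couples personalized models by requiring their $m$-dimensional sketches to share a sign code, at a communication cost proportional to $m$. We ask how small $m$ can be. If the code is too short, separately trained neural networks can satisfy the constraint by relabeling their hidden neurons, without changing a single prediction. We study this effect for Gaussian sketches, with fixed depth, margin, and number of clients, as the number $N$ of hidden neurons grows. If one layer has order $N$ well-separated neurons of comparable norm that carry a constant share of the weight, a greedy local algorithm matches any prescribed code of length $cN\ln N$ with high probability. For equal-norm networks that are generic and whose weight is spread evenly over the neurons, we find the sharp threshold at every margin. Let $G$ be the group of relabelings. At zero margin the threshold is $\log_2|G|$ for a prescribed code, and $\frac{K}{K-1}\log_2|G|$ when $K\ge2$ unrelated clients choose the code jointly. Under the same conditions we determine the limiting consensus residual at every constant multiple of the threshold.

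## 1 INTRODUCTION

Personalized federated learning lets clients benefit from one another while keeping different models. Two recent methods coordinate these models through very short messages. In pFed1BS (Cheng et al., 2026), a regularizer pulls the signs of each model's random sketch toward a majority vote. FICO (Anonymous, 2027) turns sign agreement into a constraint, solves the resulting problem by ADMM, and bounds its Karush–Kuhn–Tucker (KKT) residual. A round of FICO costs $K(2m+32)$ bits for $K$ clients and an $m$-bit code. Its analysis places no lower limit on $m$, so the savings might appear unlimited. This raises a question: *how long must the code be before agreeing on it restricts what the clients' networks compute?*

The obstacle is that a sketch sees parameters, and many parameter vectors compute the same function. Permutations of hidden neurons are used to align models before averaging (Wang et al., 2020; Ainsworth et al., 2023). They also arise in watermarking, where the signs of a random projection of the weights serve as a signature (Uchida et al., 2017). A permutation can erase such a signature (Li et al., 2022) or carry a message of its own (Fernandez et al., 2024). These works do not determine how many *specified* signs of a random sketch a permutation can produce.

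That number is the capacity of a perceptron whose weight vector ranges over a permutation orbit. The spherical perceptron was solved by Cover (1965), but discrete perceptrons are more delicate. For binary weights and one-sided constraints, the counting bound is not attained (Kim & Roche, 1998); see Ding & Sun (2019) and OpenAI (2026) for the capacity and the free energy. Tightness of the counting bound is associated with symmetric constraints (Aubin et al., 2019). The work closest to ours concerns sparse regression codes, which attain the Gaussian rate–distortion function (Venkataramanan & Tatikonda, 2017), and random energy models with finitely many components (Bolthausen & Kistler, 2006; 2012). Our problem requires every one-sided constraint to hold exactly. It also has interacting permutations in adjacent layers and several models that share one sketch. To our knowledge, its capacity has not been determined.

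Our contributions, all for Gaussian sketches in the limit of many neurons, are as follows:

- **A lower bound on useful code length.** Given one layer of sufficiently distinct neurons, each client can relabel itself into a prescribed cell of length $cN\ln N$, in polynomial time and without communication. Local minimizers then become global minimizers of the consensus problem.
- **Sharp thresholds.** For generic, balanced networks, relabeling attains the counting bound although the constraints are one-sided. For $K$ unrelated clients, choosing the code jointly raises the zero-margin threshold by exactly $K/(K-1)$. Imbalance by a factor $\beta$ loses at most a factor $\beta$.
- **The residual above the threshold.** In the balanced case we give a one-parameter formula for the smallest consensus residual that relabeling can achieve.

## 2 PROBLEM FORMULATION

The clients share a fully connected architecture with parameters in $\mathbb R^d$, with or without biases. Its hidden layers have widths $n_1,\dots,n_L$. Let $V$ be the set of hidden neurons and $N=|V|$. For a code $v\in\{\pm1\}^m$ and a margin $\tau\ge0$, define the cell $\mathcal C_v^\tau=\{s\in\mathbb R^m: v_js_j\ge\tau\text{ for all }j\}$. With positive client weights $p_k$, the one-bit consensus problem of Anonymous (2027) is

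$$\min_{w_1,\dots,w_K,\,v}\ \sum_{k=1}^K p_kf_k(w_k)\quad\text{subject to}\quad Hw_k\in\mathcal C_v^\tau\ \text{ for all }k. \tag{1}$$

The group $G=\prod_\ell \mathrm{Sym}(n_\ell)$ relabels the neurons within each hidden layer, and $\ln|G|=N\ln N+O(N)$. An element $g\in G$ moves parameter $e$ to position $g(e)$, producing a vector $gw$ that computes the same function as $w$. We assume $f_k(gw)=f_k(w)$. This holds for every prediction loss, with or without weight decay.

For $S\subseteq V$, let $w^S$ be $w$ with every parameter incident to a neuron of $V\setminus S$ set to zero. Let $\mathrm{Fix}(g)$ be the set of neurons fixed by $g$. Then $g(e)=e$ exactly when all hidden neurons incident to $e$ lie in $\mathrm{Fix}(g)$.

Throughout, $H\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1)$ entries. The models $w_1,\dots,w_K$ do not depend on $H$; for instance, they may come from purely local training. A *prescribed* code is also chosen independently of $H$. We fix $K$, $L$, and $\tau$, and let $N\to\infty$. "With high probability" means with probability tending to one.

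Other symmetries can make (1) even weaker. Suppose every $f_k$ is constant along a direction $z$, as the softmax loss is when all output biases are shifted equally. Then $H(w_k+tz)\in\mathcal C^\tau_{\mathrm{sign}(Hz)}$ for large $t$, almost surely and for every $m$. Weight decay removes this degeneracy. We study relabelings because weight decay does not remove them.

For $K\ge2$, define the *relabeling residual*

$$\mathcal R_K=\min_{g_1,\dots,g_K\in G}\ \min_{v}\ \frac1K\sum_{k=1}^K\operatorname{dist}^2(Hg_kw_k,\mathcal C_v^\tau). \tag{2}$$

We write $\mathcal R_1$ for the same quantity with one client and a prescribed code. If each $w_k$ is stationary for $f_k$, the expression minimized in (2) is FICO's squared KKT residual with equal client weights, zero multipliers, and projected auxiliary variables.

The corresponding costs for one row of the sketch are

$$h_1(y)=[\tau-y]_+^2,\qquad h_K(y)=\frac1K\min_{\sigma=\pm1}\sum_{k=1}^K[\tau-\sigma y_k]_+^2\quad(K\ge2). \tag{3}$$

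Let $Z\sim\mathcal N(0,\mathrm{Id}_K)$, $q=\Pr(Z_1\ge\tau)$, and $I_K(\tau)=-\ln\Pr(h_K(Z)=0)$. Our thresholds are $m_K=K\ln|G|/I_K(\tau)$. Explicitly,

$$m_1=\frac{\ln|G|}{\ln(1/q)},\qquad m_K=\frac{K\ln|G|}{K\ln(1/q)-\ln2}\quad(K\ge2). \tag{4}$$

## 3 PROPOSED CONSTRUCTION

### 3.1 Greedy Relabeling

Consider one client. After multiplying the rows of $H$ by the code, the goal is to make every sketch coordinate at least $\tau$. Fix a hidden layer. Let $u_i$ list all parameters incident to its neuron $i$, and let $H_s$ be the columns of $H$ incident to its position $s$. Placing neuron $i$ at position $s$ adds $H_su_i$ to the sketch.

We withhold a small set $T$ of neurons and reinsert them in batches. Before each batch we compute the direction $a$ of the current constraint violation. Each free position then receives the remaining neuron that pushes furthest along $a$. Since $a$ is nonnegative, overshooting does no harm. The component orthogonal to $a$ is fresh Gaussian noise, which the next, smaller batch corrects. The shrinking batches follow Kim & Roche (1998), and the greedy choice resembles the encoder of Venkataramanan et al. (2014).

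### 3.2 Algorithm

Algorithm 1 in Appendix A has a reserve parameter $\varepsilon$ and a slack $\Delta$. Its guarantee uses Assumption A1 of Appendix B, which has a constant $c_0$. The proof is in Appendix D.1.

**Lemma 1 (Exact repair).** *There is $c_1=c_1(c_0)>0$ such that, for all $C,\Delta>0$, the following holds for every sufficiently small fixed $\varepsilon>0$. Let $w$ satisfy Assumption A1 and let $m\le CN\ln N$. Condition on the columns of $H$ not incident to $T$, and suppose*

$$\big\|[(\tau+\Delta)\mathbf 1-v\odot Hw^{V\setminus T}]_+\big\|_2\le c_1\varepsilon\sqrt{N\ln N}. \tag{5}$$

*Then Algorithm 1 returns $g$ with $Hgw\in\mathcal C_v^\tau$ with probability $1-o(1)$, uniformly in $w$, $v$, and the conditioned columns.*

## 4 THEORETICAL ANALYSIS

Appendix B states our four assumptions. A1 asks for one layer of distinct neurons. A2 says that the models have unit norm and no approximate symmetries. A3 says that no set of neurons holds more than $\beta$ times its share of the squared norm. A4 says that different clients are nearly orthogonal under every relabeling.

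**Theorem 1 (Efficient relabeling).** *Under Assumption A1 there is $c=c(c_0,\tau)>0$ with the following property. If $m\le cN\ln N$ and $v$ is any prescribed code, then with high probability every client finds $g_k$ with $Hg_kw_k\in\mathcal C_v^\tau$. Each client uses $O((m+N)d)$ arithmetic operations and no communication.*

The order $N\ln N$ is optimal for unit-norm models. The next theorem identifies the constant.

**Theorem 2 (Thresholds).** *Suppose Assumptions A1–A3 hold, and fix $\zeta\in(0,1)$. Each of the following holds with high probability.*

*(a) Let $v$ be prescribed. If $m\le(1-\zeta)m_1/\beta$, every client has a relabeling whose sketch lies in $\mathcal C_v^\tau$. If $m\ge(1+\zeta)m_1$, no client has one.*

*(b) Let $K\ge2$ and suppose Assumption A4 also holds. If $m\le(1-\zeta)m_K/\beta$, then $\mathcal R_K=0$. If $m\ge(1+\zeta)m_K$, then $\mathcal R_K>0$.*

For $\beta=1$ both thresholds are sharp. At $\tau=0$ they are $\log_2|G|$ and $\frac K{K-1}\log_2|G|$. Part (a) assumes no relation between the clients, so it also covers models that stay close to a common initialization.

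**Corollary 1 (Optimality without collaboration).** *Suppose each $w_k$ minimizes $f_k$. In the feasible regimes of Theorems 1 and 2, with high probability (1) has a global minimizer with zero KKT residual in which client $k$ computes exactly the function of $w_k$.*

*Proof.* The relabeled models are feasible and attain the unconstrained minimum. Their gradients vanish, so zero multipliers satisfy the KKT conditions. ∎

In these regimes, neither stationarity nor global optimality for (1) can imply a smaller test risk than that of the local solutions. Under A1–A4, excluding those solutions requires $m\ge(1-o(1))m_K/\beta$, and hence at least $(2-o(1))Km_K/\beta$ bits per round of FICO.

**Theorem 3 (Limiting residual).** *Let $K\ge1$, and suppose Assumptions A2–A4 hold with $\beta=1$. If $\ln|G|/m\to R\in(0,\infty)$, then in probability*

$$\frac{\mathcal R_K}{m}\longrightarrow D_K(R):=\sup_{\lambda>0}\frac{-\ln\mathbb E e^{-\lambda h_K(Z)}-KR}{\lambda}. \tag{6}$$

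For a prescribed code and $\tau=0$, substituting $s=(1+2\lambda)^{-1/2}$ gives the positive part of the curve explicitly:

$$R=\ln\frac2{1+s}-\frac{s(1-s)}2,\qquad D_1=\frac{s^3}{1+s},\qquad 0<s<1. \tag{7}$$

Without relabeling, the residual per coordinate tends to $1/2$. At $s=3/4$ we have $D_1<1/4$ and $\ln2/R>17$. Thus, even at seventeen times the threshold, relabeling removes more than half of the residual.

## 5 EXAMPLES

### 5.1 One Hidden Layer

Suppose each model consists only of its $N$ neuron vectors $u_{k,i}$. Let all $KN$ vectors have squared norm $1/N$ and pairwise cosines at most $\eta=o(1)$ in absolute value. Random directions qualify once their dimension is $\omega(\ln N)$. In the inner products of A2 and A4, each pair of different neurons contributes at most $\eta/N$ in absolute value. Hence A1–A4 hold with $\beta=1$.

This gives instances of (1) on which the threshold is exact. Take networks $x\mapsto\sum_i a_i e^{\langle b_i,x\rangle}$ with $u_i=(a_i,b_i)$. Let $w_k$ be teachers as above, with nonzero $a_i$ and distinct $b_i$. Let $f_k$ be the mean squared error against teacher $k$ for inputs uniform on a ball. Distinct exponentials are linearly independent, so the zeros of $f_k$ are exactly the relabelings of $w_k$. With high probability, all clients can therefore reach zero loss in (1) when $m\le(1-\zeta)m_K$, and they cannot when $m\ge(1+\zeta)m_K$, for every $K\geq 2$.

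### 5.2 Deep Networks

Take $L$ hidden layers of equal width, input dimension $\omega(\ln N)$, fixed output dimension, and no biases. Draw all clients' weights independently from centered Gaussians with variance $1/(N\cdot\text{fan-in})$, and rescale each model to unit norm. Appendix D.4 shows that A1–A4 hold with $\beta=1$ with high probability. The threshold therefore counts the permutations of all layers, although adjacent layers permute the same weights.

## 6 CONCLUSION

Under our assumptions, one-bit consensus needs a code of order $N\ln N$ bits before it can exclude separately trained networks. For generic, balanced networks we obtained the exact constant and the residual beyond it.

The results have three limits. First, they concern Gaussian sketches, whereas FICO's experiments use Hadamard sketches. Second, we verified A2–A4 for the examples above and not for trained networks. Third, the results describe which solutions (1) admits and not which one FICO's iterations select. In particular, $N\ln N$ is usually much smaller than $d$, and we make no claim about the reported accuracies. Whether the sharp threshold can be reached in polynomial time remains open.

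## A ALGORITHM

**Algorithm 1: Greedy relabeling into a cell**

**Input:** model $w$, sketch $H$, code $v$, and parameters $\tau,\Delta,\varepsilon$.

1. Replace $H$ by $\mathrm{diag}(v)H$, and set $B=\lceil\log_4\ln N\rceil$.
2. Among the neurons specified by Assumption A1, choose disjoint sets $T_1,\dots,T_B$ with $|T_b|=\lfloor c_0\varepsilon16^{-b}N\rfloor$, independently of $H$. Let $T$ be their union.
3. Set $y_0=Hw^{V\setminus T}$.
4. For $b=1,\dots,B$:
   - Compute $r_{b-1}=[(\tau+\Delta2^{-(b-1)})\mathbf1-y_{b-1}]_+$.
   - Set $a=r_{b-1}/\|r_{b-1}\|_2$, or $a=(1,0,\dots,0)$ if $r_{b-1}=0$.
   - Visit the positions $s\in T_b$ in a fixed order. Assign to $s$ the unassigned neuron $\pi(s)\in T_b$ that maximizes $\langle H_s^\top a,u_{\pi(s)}\rangle$.
   - Set $y_b=y_{b-1}+\sum_{s\in T_b}H_su_{\pi(s)}$.
5. Return the resulting relabeling, which fixes $V\setminus T$.

## B ASSUMPTIONS FOR THE ANALYSIS

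The constants $c_0\in(0,1]$ and $\beta\ge1$ are fixed, and $\eta=\eta_N>0$ tends to zero.

**Assumption A1 (Distinct neurons).** Each $\|w_k\|_2\le1$. In one common hidden layer, each client has a specified set of at least $c_0N$ neurons satisfying

$$\|u_{k,i}\|_2^2\le\frac1{c_0N},\qquad\|u_{k,i}-u_{k,i'}\|_2^2\ge\frac{c_0}N\quad(i\ne i').$$

**Assumption A2 (Generic models).** Each $\|w_k\|_2=1$, and for all $g\in G$ and $S\subseteq V$,

$$\Big|\langle w_k^S,gw_k^S\rangle-\big\|w_k^{S\cap\mathrm{Fix}(g)}\big\|_2^2\Big|\le\eta.$$

Here $gw^S$ means $g(w^S)$.

**Assumption A3 (Balance).** For all $k$ and $S\subseteq V$, $\ \|w_k^S\|_2^2\le\beta|S|/N+\eta$.

**Assumption A4 (Unrelated clients).** For all $k\ne l$, $g\in G$, and $S,S'\subseteq V$, $\ |\langle w_k^S,gw_l^{S'}\rangle|\le\eta$. This condition is empty when $K=1$.

All four assumptions are preserved when the clients are relabeled separately.

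## C THRESHOLD THEOREMS AND PROOFS

We derive the theorems from Lemma 1 and the following lemma, and then prove both in Appendix D. A *density* is a function $\psi\ge0$ on $\mathbb R^K$ with $\mathbb E\psi(Z)=1$. Its divergence is $\mathrm{KL}(\psi)=\mathbb E[\psi(Z)\ln\psi(Z)]$.

**Lemma 2 (Approximate consensus).** *Suppose Assumptions A2–A4 hold and $m=\Theta(N\ln N)$. Let $\psi$ be a fixed bounded density that is invariant under permutations of its $K$ arguments. If*

$$\beta m\,\mathrm{KL}(\psi)\le(1+o(1))KN\ln N, \tag{C.1}$$

*then $\mathcal R_K/m\le\mathbb E[\psi(Z)h_K(Z)]+o_P(1)$.*

We also use one observation. For fixed $g_1,\dots,g_K$, the rows of the $m\times K$ matrix $(Hg_kw_k)_k$ are independent Gaussian vectors. By A2 and A4, their covariance is within $\eta$ of the identity in every entry. Therefore

$$\text{each row has total variation distance }o(1)\text{ from }Z,\text{ uniformly in }g_1,\dots,g_K. \tag{C.2}$$

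When $K=1$, we may take $v=\mathbf1$ by symmetry of $H$.

### C.1 Efficient Relabeling

*Proof of Theorem 1.* Fix an $\varepsilon$ allowed by Lemma 1 with $C=\Delta=1$. If $m\le cN\ln N$, then $\|Hw_k^{V\setminus T}\|_2\le2\sqrt{cN\ln N}$ with high probability. The left side of (5) is then at most $(\tau+3)\sqrt{cN\ln N}$. Choose $c\le1$ with $(\tau+3)\sqrt c\le c_1\varepsilon$, apply Lemma 1, and take a union bound over the clients. The matrix–vector products cost $O(md)$ operations in total, and the greedy comparisons cost $O(Nd)$. ∎

### C.2 The Thresholds

*Proof of Theorem 2.* It suffices to prove the two statements about $\mathcal R_K$ for every $K\ge1$. Part (a) follows by applying the case $K=1$ to each client.

**Step 1: Count relabelings.** By (C.2) and a union bound,

$$\Pr(\mathcal R_K=0)\le|G|^K\big(e^{-I_K(\tau)}+o(1)\big)^m.$$

This tends to zero if $m\ge(1+\zeta)m_K$.

**Step 2: Withhold a reserve.** Deleting rows preserves feasibility, so for the other direction assume $m=\lfloor(1-\zeta)m_K/\beta\rfloor$. Then $m\le CN\ln N$ with $C=K/I_K(\tau)$. Since $I_K$ is continuous, we can choose first $\Delta$ and then $\varepsilon$ so small that Lemma 1 applies and

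$$(1-\zeta)I_K(\tau')<(1-\varepsilon)^2I_K(\tau),\qquad\text{where }\tau'=\frac{\tau+\Delta}{\sqrt{1-\varepsilon}}. \tag{C.3}$$

Relabel the clients in advance so that they all use the same sets $T_1,\dots,T_B$. Deleting $T$ leaves a network with $N'\ge(1-\varepsilon)N$ hidden neurons. By A1, the norms $\alpha_k=\|w_k^{V\setminus T}\|_2$ satisfy $1-\varepsilon\le\alpha_k^2\le1$. The unit vectors $w_k'=w_k^{V\setminus T}/\alpha_k$ therefore satisfy A2–A4 in the smaller network, with parameters $\beta/(1-\varepsilon)$ and $\eta/(1-\varepsilon)$.

**Step 3: Reach the cell approximately.** Apply Lemma 2 to the smaller network at margin $\tau'$. Take $\psi$ to be the normalized indicator of the zero set of $h_K$ at that margin. Then $\mathrm{KL}(\psi)=I_K(\tau')$, and (C.3) implies (C.1). We obtain relabelings $g_k$ that fix $T$, and a code $v$, with

$$\|[\tau'\mathbf1-v\odot Hg_kw'_k]_+\|_2=o_P(\sqrt m)\quad\text{for all }k.$$

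These choices depend only on the columns of $H$ not incident to $T$.

**Step 4: Repair the remaining violation.** For every real $y$ we have $[\tau+\Delta-\alpha_ky]_+\le[\tau'-y]_+$. Hence each $g_kw_k$ satisfies (5) with high probability. It also satisfies A1, because relabeling adjacent layers applies one common coordinate permutation to its neuron vectors. Condition on the columns not incident to $T$ and apply Lemma 1 to each client. A union bound gives $\mathcal R_K=0$ with high probability. ∎

### C.3 The Limiting Residual

*Proof of Theorem 3.* Write $M_\lambda=\mathbb Ee^{-\lambda h_K(Z)}$. Since $M_\lambda\to e^{-I_K(\tau)}>0$ as $\lambda\to\infty$, we have $D_K(R)\ge0$.

**Step 1: Bound the residual from below.** By (C.2) and Markov's inequality,

$$\Pr(\mathcal R_K\le mx)\le|G|^Ke^{\lambda mx}(M_\lambda+o(1))^m.$$

For any $x<D_K(R)$, some fixed $\lambda$ makes the right side tend to zero.

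**Step 2: Bound the residual from above.** If $KR\ge I_K(\tau)$, apply Lemma 2 to the normalized indicator of $\{h_K=0\}$. This gives $\mathcal R_K/m\to0$, which suffices because $D_K(R)\geq0$.

Otherwise, consider the bounded symmetric densities $\psi_\lambda=e^{-\lambda h_K}/M_\lambda$. They satisfy

$$\mathrm{KL}(\psi_\lambda)=-\lambda\,\mathbb E[\psi_\lambda h_K]-\ln M_\lambda.$$

This is continuous in $\lambda$ and equals zero at $\lambda=0$. By bounded convergence it tends to $I_K(\tau)$ as $\lambda\to\infty$. Choose $\lambda$ with $\mathrm{KL}(\psi_\lambda)=KR$. Lemma 2 then gives

$$\mathcal R_K/m\le\frac{-\ln M_\lambda-KR}{\lambda}+o_P(1)\le D_K(R)+o_P(1).\qquad∎$$

## D SUPPORTING LEMMAS AND PROOFS

We use three standard facts (Boucheron et al., 2013; Vershynin, 2018; Chatterjee, 2005).

- **Concentration.** An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le a^2$ and $\Pr(F\le\mathbb EF-s)\le e^{-s^2/(2a^2)}$.
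- **Sudakov's inequality.** If $n$ vectors $u_i$ are at pairwise distance at least $s$ and $z$ is standard Gaussian, then $\mathbb E\max_i\langle z,u_i\rangle\ge c\,s\sqrt{\ln n}$ for an absolute $c>0$.
- **Interpolation.** Let $Y,\widetilde Y$ be centered Gaussian vectors with covariances $\Gamma,\widetilde\Gamma$. If $\Psi$ is smooth with bounded first and second derivatives, then

$$|\mathbb E\Psi(Y)-\mathbb E\Psi(\widetilde Y)|\le\tfrac12\sup_y\sum_{a,b}|\Gamma_{ab}-\widetilde\Gamma_{ab}|\,|\partial_a\partial_b\Psi(y)|.$$

### D.1 Exact Repair

*Proof of Lemma 1.* Write $\Lambda=\sqrt{N\ln N}$ and $\kappa_b=c_1\varepsilon16^{-b}\Lambda$, with $c_1$ chosen in Step 1. Since $16^B\le16\ln^2N$, we have $|T_b|\ge N^{1-o(1)}$ and $\kappa_b\ge N^{1/2-o(1)}$ for all $b\le B$. We show by induction that $\|r_b\|_2\le\kappa_b$. The case $b=0$ is (5).

Condition on everything before batch $b$, which fixes $a$. The blocks $H_s$, $s\in T_b$, consist of disjoint columns that have not yet been used.

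**Step 1: Bound the greedy gain.** The vectors $z_s=H_s^\top a$ are independent standard Gaussians. Let $A_b=\sum_{s\in T_b}\langle z_s,u_{\pi(s)}\rangle$. Given the earlier choices, each summand is a maximum of centered Gaussians. Its conditional mean is nonnegative, and its conditional variance is at most $1/(c_0N)$.

While at least half of the batch remains, Sudakov's inequality bounds the conditional mean below by $c\sqrt{c_0\ln(|T_b|/2)/N}$. For a suitable $c_1=c_1(c_0)$ and large $N$, the conditional means therefore sum to at least $2\kappa_{b-1}$. The deviations from these means are martingale differences with total variance at most $|T_b|/(c_0N)\le1$. Chebyshev's inequality gives

$$\Pr(A_b<\kappa_{b-1})\le\kappa_{b-1}^{-2}. \tag{D.1}$$

**Step 2: Isolate the noise.** We have $y_b=y_{b-1}+A_ba+\xi$, where

$$\xi=(\mathrm{Id}-aa^\top)\sum_{s\in T_b}H_su_{\pi(s)}.$$

The assignment $\pi$ depends only on the vectors $z_s$, which are independent of the matrices $(\mathrm{Id}-aa^\top)H_s$. Hence $\xi\sim\mathcal N(0,\sigma_b^2(\mathrm{Id}-aa^\top))$, with $\sigma_b^2=\sum_{i\in T_b}\|u_i\|_2^2\le\varepsilon16^{-b}$.

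If $A_b\ge\|r_{b-1}\|_2$, then every coordinate of $y_{b-1}+A_ba$ is at least $\tau+\Delta2^{-(b-1)}$. In that case, coordinatewise,

$$0\le r_b\le\bar r_b:=[-\xi-\Delta2^{-b}\mathbf1]_+. \tag{D.2}$$

**Step 3: Close the induction.** A centered Gaussian $X$ with variance at most $\sigma^2$ satisfies $\mathbb E[X-x]_+^2\le\sigma^2e^{-x^2/(2\sigma^2)}$ for $x\ge0$. Thus

$$\mathbb E\|\bar r_b\|_2\le\sqrt{C\varepsilon}\,\Lambda\exp\!\Big(-\frac{\Delta^24^b}{4\varepsilon}\Big)\le\frac{\kappa_b}2.$$

The last inequality holds for all $b\ge1$ once $\varepsilon$ is small in terms of $c_1$, $C$, and $\Delta$. Also $\operatorname{Var}\|\bar r_b\|_2\le1$, so $\Pr(\|\bar r_b\|_2>\kappa_b)\le4\kappa_b^{-2}$. Together with (D.1), the failure probabilities over all batches sum to $N^{-1+o(1)}$.

Finally, $4^B\ge\ln N$. For $\varepsilon\le\Delta^2/4$ this gives

$$\Pr(\bar r_B\ne0)\le m\,e^{-\Delta^24^B/(2\varepsilon)}\le mN^{-2}\to0.$$

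By (D.2), every coordinate of $y_B$ is at least $\tau$ with probability $1-o(1)$. ∎

### D.2 Divergence of a Partial Sum

For $t\in[0,1]^K$, split $Z=X+X'$ into independent centered Gaussians with covariances $\mathrm{diag}(t)$ and $\mathrm{Id}-\mathrm{diag}(t)$. Define

$$\psi_t(x)=\mathbb E\psi(x+X'),\qquad J(t)=\mathbb E[\psi_t(X)\ln\psi_t(X)].$$

**Lemma 3.** *If $\psi$ is a bounded symmetric density, then $J(t)\le\mathrm{KL}(\psi)\cdot\frac1K\sum_kt_k$.*

*Proof.* We use Shearer's argument (Chung et al., 1986). First suppose $t_k=a_k/M$ with integers $a_k$. Let $P$ be the law of a $K\times M$ array of independent $\mathcal N(0,1/M)$ variables. Let $Q$ have density $\psi(\text{row sums})$ with respect to $P$.

Order the entries. Let $d_i$ be the expected divergence, from $\mathcal N(0,1/M)$, of the law of entry $i$ under $Q$ given all earlier entries. The chain rule gives $\sum_id_i=\mathrm{KL}(\psi)$. Conditioning on fewer entries can only decrease this expected divergence, by convexity. Hence the marginals on any set $U$ of entries satisfy $\mathrm{KL}(Q_U\|P_U)\le\sum_{i\in U}d_i$.

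Now assign the numbers $a_1,\dots,a_K$ to the rows in random order, and choose a uniformly random subset of the assigned size in each row. Let $U$ be their union. By symmetry, $\mathrm{KL}(Q_U\|P_U)=J(t)$ for every outcome. Each entry belongs to $U$ with probability $\frac1K\sum_kt_k$, so averaging proves the claim.

For general $t$, Jensen's inequality shows that $J$ is nondecreasing in each coordinate. Round $t$ upward to multiples of $1/M$ and let $M\to\infty$. ∎

### D.3 Approximate Consensus

We use a truncated second moment, in the spirit of Venkataramanan & Tatikonda (2017), and amplify it by concentration, as in Frieze (1990). There are only $2^{KN}=e^{o(m)}$ tuples of neuron sets. We can therefore truncate on every set on which two relabelings might agree.

*Proof of Lemma 2.*

**Step 1: Define a comparison model.** For $\mathbf g=(g_1,\dots,g_K)\in G^K$, set

$$Y_{jk}(\mathbf g)=(Hg_kw_k)_j,\qquad\widetilde Y_{jk}(\mathbf g)=\sum_ew_{k,e}\,\xi_{j,k,e,g_k(e)},$$

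where all $\xi_{j,k,e,e'}$ are independent standard Gaussians. In both models, different rows $j$ are independent. Within a row, the covariance of $Y_{jk}(\mathbf g)$ and $Y_{jl}(\mathbf g')$ is $\langle w_k,g_k^{-1}g_l'w_l\rangle$. For $\widetilde Y$, it is $\|w_k^{\mathrm{Fix}(g_k^{-1}g_k')}\|_2^2$ if $k=l$, and zero otherwise. By A2 and A4, the two covariances differ by at most $\eta$.

We have $\mathcal R_K=\min_{\mathbf g}\sum_jh_K(Y_j(\mathbf g))$. Define $\widetilde{\mathcal R}$ from $\widetilde Y$ in the same way, and write $\bar h=\mathbb E[\psi(Z)h_K(Z)]$.

**Step 2: Truncate.** For a tuple $\mathbf S=(S_1,\dots,S_K)$ of subsets of $V$, put $|\mathbf S|=\sum_k|S_k|$ and $t_k=\|w_k^{S_k}\|_2^2$. Define $X^{\mathbf S}(\mathbf g)$ like $\widetilde Y(\mathbf g)$, with $w_k^{S_k}$ in place of $w_k$. Let

$$W(\mathbf g)=\prod_{j=1}^m\psi(\widetilde Y_j(\mathbf g)),\qquad W_{\mathbf S}(\mathbf g)=\prod_{j=1}^m\psi_t(X_j^{\mathbf S}(\mathbf g))=\mathbb E[W(\mathbf g)\mid X^{\mathbf S}(\mathbf g)].$$

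Fix $\delta>0$. Let $\mathcal E_{\mathbf g}$ be the event that

$$\sum_jh_K(\widetilde Y_j(\mathbf g))\le m(\bar h+\delta)\quad\text{and}\quad W_{\mathbf S}(\mathbf g)\le N^{|\mathbf S|}e^{\delta m}\ \text{ for every }\mathbf S. \tag{D.3}$$

Consider the probability measure with density $W(\mathbf g)$. Under it the rows remain independent and identically distributed. The first condition in (D.3) has probability $1-o(1)$ by the law of large numbers.

Under the same measure, $\ln W_{\mathbf S}(\mathbf g)$ is a sum of $m$ independent terms with mean $J(t)$. Lemma 3, A3, and (C.1) give, uniformly in $\mathbf S$,

$$mJ(t)\le m\,\mathrm{KL}(\psi)\Big(\frac{\beta|\mathbf S|}{KN}+\eta\Big)\le|\mathbf S|\ln N+o(m).$$

Each term is at most $\ln\|\psi\|_\infty$ and has second moment at most $\sup_{0<x\le\|\psi\|_\infty}x\ln^2x$. By the one-sided Bernstein inequality, the condition for a given $\mathbf S$ fails with probability at most $e^{-c'm}$, where $c'>0$ depends only on $\psi$ and $\delta$. A union bound over the $e^{o(m)}$ tuples yields

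$$\mathbb E[W(\mathbf g)\mathbf 1_{\mathcal E_{\mathbf g}}]=1-o(1). \tag{D.4}$$

**Step 3: Bound the second moment.** Given $\mathbf g$ and $\mathbf g'$, let $S_k=\mathrm{Fix}(g_k^{-1}g'_k)$. Then $\widetilde Y(\mathbf g)$ and $\widetilde Y(\mathbf g')$ share the summand $X^{\mathbf S}$. Their remaining summands are independent of it and of each other. Therefore

$$\mathbb E\big[W(\mathbf g)\mathbf1_{\mathcal E_{\mathbf g}}W(\mathbf g')\mathbf1_{\mathcal E_{\mathbf g'}}\big]\le\mathbb E\big[W_{\mathbf S}^2\,\mathbf1\{W_{\mathbf S}\le N^{|\mathbf S|}e^{\delta m}\}\big]\le N^{|\mathbf S|}e^{\delta m}. \tag{D.5}$$

Consider a set of $s$ neurons, of which $s_\ell$ lie in layer $\ell$. Two independent uniform elements of $G$ agree on it with probability

$$\prod_\ell\frac{(n_\ell-s_\ell)!}{n_\ell!}\le\prod_\ell\frac1{s_\ell!}\le\frac{L^s}{s!}\le(eL)^NN^{-s}. \tag{D.6}$$

Let $U=|G|^{-K}\sum_{\mathbf g}W(\mathbf g)\mathbf1_{\mathcal E_{\mathbf g}}$. Combining (D.5) and (D.6) and summing over $\mathbf S$ gives $\mathbb EU^2\le(2eL)^{KN}e^{\delta m}$. By (D.4) and Cauchy–Schwarz, for large $N$,

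$$\Pr\big(\widetilde{\mathcal R}\le m(\bar h+\delta)\big)\ge\Pr(U>0)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge e^{-2\delta m}. \tag{D.7}$$

**Step 4: Apply concentration.** For $y\in\mathbb R^{m\times K}$, define

$$\phi_v(y)=\Big(m+\frac1K\sum_{j,k}[\tau-v_jy_{jk}]_+^2\Big)^{1/2}.$$

Differentiation gives $\|\nabla\phi_v\|_2\le K^{-1/2}$. The gradient is Lipschitz, with $\|\nabla^2\phi_v\|_{\mathrm{op}}\le m^{-1/2}$ almost everywhere.

Put $F=\sqrt{m+\mathcal R_K}=\min_{\mathbf g,v}\phi_v(Y(\mathbf g))$, where only $v=\mathbf1$ is allowed if $K=1$. Define $\widetilde F$ likewise. Both are 1-Lipschitz functions of their underlying standard Gaussians. Comparing (D.7) with the concentration bound gives

$$\mathbb E\widetilde F\le\sqrt{m(1+\bar h+\delta)}+2\sqrt{\delta m}. \tag{D.8}$$

**Step 5: Return to the true sketch.** Index the pairs $(\mathbf g,v)$ by $i$. There are $e^{O(m)}$ of them. Give each its own argument $y_i\in\mathbb R^{m\times K}$, write $\phi_i$ for the corresponding $\phi_v(y_i)$, and set

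$$\Psi=-\theta^{-1}\ln\sum_ie^{-\theta\phi_i},\qquad\mu_i=\frac{e^{-\theta\phi_i}}{\sum_{i'}e^{-\theta\phi_{i'}}}.$$

Then $|\Psi-\min_i\phi_i|=O(m/\theta)$. The $(i,i')$ block of the Hessian of $\Psi$ is

$$\mathbf1_{i=i'}\,\mu_i\big(\nabla^2\phi_i-\theta\nabla\phi_i\nabla\phi_i^\top\big)+\theta\mu_i\mu_{i'}\nabla\phi_i\nabla\phi_{i'}^\top.$$

Only entries whose two coordinates lie in the same row $j$ enter the interpolation bound. By Cauchy–Schwarz,

$$\sum_{j,k,l}|\partial_{jk}\phi_i|\,|\partial_{jl}\phi_{i'}|\le K\|\nabla\phi_i\|_2\|\nabla\phi_{i'}\|_2\le1.$$

The absolute values of the relevant entries therefore sum to at most $K^2\sqrt m+2\theta$. Mollifying each $\phi_v$ preserves its derivative bounds, so the interpolation inequality applies. With $\theta=\sqrt{m/\eta}$, it gives

$$|\mathbb EF-\mathbb E\widetilde F|\le O(m/\theta)+\frac\eta2\big(K^2\sqrt m+2\theta\big)=O(\sqrt{\eta m}).$$

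Combine this with (D.8) and $\operatorname{Var}F\le1$, and let $\delta\downarrow0$. We obtain $F/\sqrt m\le\sqrt{1+\bar h}+o_P(1)$, which proves the lemma. ∎

### D.4 Verification of the Deep Example

Let $p=\omega(\ln N)$ be the smallest fan-in. We work before rescaling.

**Assumptions A1 and A3.** By chi-squared concentration and a union bound, the following hold with high probability.

- The incoming weights of every hidden neuron have squared norm $(1+o(1))/N$.
- The incoming weights of any two first-layer neurons are at squared distance $(2+o(1))/N$.
- The outgoing weights of every first-layer neuron have squared norm at most $(1+o(1))/N$.
- The output layer has squared norm $o(1)$.

Hence $\|w_k\|_2=1+o(1)$, and A1 holds after rescaling with $c_0=\min\{1/L,1/3\}$. Every nonzero weight of $w_k^S$ outside the output layer enters a neuron of $S$. This gives A3 with $\beta=1$.

**Assumptions A2 and A4.** Each expression inside the absolute values in A2 and A4 is a quadratic form $z^\top Az$ in standard Gaussians. The matrix $A$ has zero diagonal and at most one nonzero entry in each row and column. Each nonzero entry equals the variance of the corresponding weight. Thus $\|A\|_{\mathrm{op}}\le1/(Np)$ and $\|A\|_{\mathrm F}^2\le2/(Np)$.

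The Hanson–Wright inequality (Vershynin, 2018) gives, for $0<x\le1$,

$$\Pr(|z^\top Az|>x)\le2\exp\!\Big(-c\min\Big\{\frac{x^2}{\|A\|_{\mathrm F}^2},\frac x{\|A\|_{\mathrm{op}}}\Big\}\Big)\le2e^{-cx^2Np/2}.$$

There are at most $K^24^N|G|=e^{O(N\ln N)}$ such forms. Take $x=(\ln N/p)^{1/4}=o(1)$, for which $x^2Np=\omega(N\ln N)$. A union bound gives A2 and A4, and rescaling by $1+o(1)$ preserves them. ∎
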